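# Closed-Form Patient Visit Itineraries for Exponential Tandem Systems

Claude

*Autonomous unpublished manuscript*

**Problem definition:** An itinerary gives each patient an appointment at every station of a tandem system. Liu, Wan and Wang (2024) showed that designing one is a nonconvex problem when announced waiting and idling cost less than the unannounced kinds. We ask whether good itineraries nevertheless have a simple form, and what they are worth.

**Methodology/results:** For independent exponential service times with station-specific rates, we give a two-parameter formula for all appointment times. For any numbers of stations and patients, it bounds the delay of every visit by that of a single M/M/1 queue. Our optimality results concern long sessions without closing times, with positive cost rates common to all patients and to all providers. For stations of equal speed, the best parameters are within a factor of 4 of the best possible itinerary at every number of stations, provided that leisure waiting costs no more than recoverable idling. As the number of stations grows, that proviso is unnecessary and the factor improves to 2. In this limit, the factor tends to 1 as either cost discount becomes strong, while the earlier stage-staggering policy can lose an unbounded factor. For $N$ stations with arbitrary independent service distributions, equal spacing with fixed offsets is within a factor of $18N$, provided that leisure waiting costs no more than regular idling.

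**Managerial implications:** In balanced exponential systems with long sessions, one spacing and one offset suffice for a provably good itinerary. The two should be chosen jointly, and the offset can be several times the mean service time.

*Key words:* patient scheduling, tandem systems, performance guarantees, last-passage percolation

## 1. Introduction

A patient who visits several stations in one day can be given an appointment at each. These appointments make part of her waiting predictable, and they do the same for the providers' idle time. They also hold the system back, because no service may start early. Liu, Wan and Wang (2024), henceforth LWW, model this tradeoff with four cost rates. Announced time, called *leisure waiting* for patients and *recoverable idling* for providers, is cheaper than *regular* waiting and idling, during which one must stand by.

These discounts are the reason to issue itineraries, but they also destroy convexity. The exact methods of LWW have no polynomial running-time bound. Their tractable alternative, the *stage-staggering* policy, schedules only the patients' entry times and the providers' starting times, and it ignores the discounts. Its explicit error bound is additive and grows quadratically in the number of patients when the session grows in proportion. It was therefore unclear whether any simple rule captures the value of itineraries.

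We give such a rule. Suppose that service times are independent exponentials with mean one, and choose $0<z<w<1$. Space consecutive patients by $\tau$ and consecutive stations by $b$, where

$$\tau=\frac{1}{w-z}\log\frac wz,\qquad b=\frac1{w-z}\log\frac{1-z}{1-w}.\tag{1}$$

In an ordinary tandem of M/M/1 queues, one load determines both waiting and idling. Rule (1) separates them. Up to a boundary term, patients stand by no longer than they would wait at the low load $z$. Providers stand by no longer than they would idle at the high load $w$.

Our contributions are as follows.

1. **A formula with finite-system guarantees.** Under (1), every visit starts on time with probability at least $w-z$, however large the system. The formula extends to unequal exponential stations and to a class of unequal patients (Theorem 1).
2. **Near-optimality among all itineraries.** For identical exponential stations and long sessions, the best rule (1) is within a factor of 4 of optimal at every number of stations, if leisure waiting costs no more than recoverable idling. In the many-station limit, the factor is 2 for all positive rates. We also prove asymptotic optimality as either discount becomes strong, both in that limit and, when regular waiting costs no more than recoverable idling, at every number of stations (Theorem 2).
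3. **The value of itineraries.** In the same many-station limit, we compute the exact cost of stage staggering. Any discount makes it strictly suboptimal, and its relative loss is unbounded (Proposition 3).
4. **A distribution-free counterpart.** Equal spacing with fixed offsets is within a factor of $18N$ in long sessions for arbitrary independent station-specific distributions, if leisure waiting costs no more than regular idling (Theorem 3).

Section 2 reviews related work, and Section 3 states the model. Sections 4 and 5 construct the itineraries and evaluate them. Section 6 gives a numerical illustration, Section 7 treats general distributions, and Section 8 concludes. All proofs are in the Appendix.

## 2. Literature Review

Single-stage appointment scheduling rests on convexity (Denton and Gupta 2003, Begen and Queyranne 2011). Convexity implies that regular arrivals minimize delay (Hajek 1983, Whitt 1984), and Zhou et al. (2021) prove that equal spacing is asymptotically optimal in long sessions without a closing time. We use the same regime, and our inequality (8) is the classical averaging argument. That argument cannot be applied to the LWW objective as a whole. Inequality (9) supplies the missing bound on regular idling.

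Kuiper and Mandjes (2015) study tandem systems with appointments at entry only. Timetabling models impose planned times at intermediate points, but penalize delay rather than standby time (Liebchen and Stiller 2009, Mulder et al. 2019). LWW is the closest work. We know of no earlier closed-form itinerary with a multiplicative guarantee for their objective that is uniform in the discounts.

Our tools come from the correspondence between tandem queues and last-passage percolation (Glynn and Whitt 1991). We use the limit theorem of Rost (1981), the Burke property as formulated by Balázs et al. (2006), and a moment generating function identity of Rains (2000). We reproduce the short proof of that identity by Emrah et al. (2020), who note that it extends to inhomogeneous rates. Our stopping arguments descend from Kingman (1964) and the Lévy–Ottaviani inequalities.

Tail bounds for ordinary tandem queues carry factors that depend on the number of stations (Ciucu and Mehri 2023). The new step here is to convert exponential moments of an unscheduled system into binding appointments at every visit, with no such factor.

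## 3. The Model

Patients $k=1,\dots,K$ visit single-provider stations $n=1,\dots,N$ in a fixed order, where $N\ge2$. The service times $\delta_k^n\ge0$ are independent and have finite means. An itinerary is a deterministic array $a=(a_k^n)$, nondecreasing in both indices, with $a_1^1=0$. The ready, available, start and completion times are

$$r_k^n=\max\{a_k^n,c_k^{n-1}\},\quad v_k^n=\max\{a_k^n,c_{k-1}^n\},\quad s_k^n=\max\{r_k^n,v_k^n\},\quad c_k^n=s_k^n+\delta_k^n,$$

where $c_k^0=a_k^1$ and $c_0^n=a_1^n$. Visit $(k,n)$ incurs four costs.

| Component | Duration | Rate |
|---|---|---|
| Leisure waiting | $r_k^n-c_k^{n-1}$ | $C_L$ |
| Regular waiting | $s_k^n-r_k^n$ | $C_W$ |
| Recoverable idling | $v_k^n-c_{k-1}^n$ | $C_R$ |
| Regular idling | $s_k^n-v_k^n$ | $C_I$ |

Throughout, $0<C_L\le C_W$ and $0<C_R\le C_I$. Without a qualifier, *waiting* means $s_k^n-c_k^{n-1}$ and *idling* means $s_k^n-c_{k-1}^n$. Let $\Gamma(a)$ be the expected total cost, and let $\mathrm{OPT}(N,K)=\inf_a\Gamma(a)$.

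This is problem (P) of LWW with independent services, common cost rates, continuous time, and no closing times or overtime charge.

### 3.1. Structural Properties

Exchanging patients with providers, and $(C_W,C_L)$ with $(C_I,C_R)$, gives a model of the same form. We call this *transposition*.

The regular waiting at a single visit is not monotone in upstream delays. Its sum along a patient's route has a much simpler form.

**Lemma 1.** *Set $a_k^{N+1}=a_{K+1}^n=\infty$. On every sample path,*

$$\sum_n(s_k^n-r_k^n)=\sum_n\Big[\min\{c_k^n-a_k^n,\ a_k^{n+1}-a_k^n\}-\delta_k^n\Big],$$

$$\sum_k(s_k^n-v_k^n)=\sum_k\Big[\min\{c_k^n-a_k^n,\ a_{k+1}^n-a_k^n\}-\delta_k^n\Big].$$

Thus a tail bound on $c_k^n-a_k^n$ controls both nonconvex terms. Because the service times are subtracted, the bound needs an accurate prefactor as well as an accurate exponent.

## 4. Closed-Form Itineraries

### 4.1. Appointments as Certainty Equivalents

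The underlying principle holds in any finite acyclic network of visits with independent service times. It therefore allows different routes for different patients, as long as each provider's order is fixed.

Write $y\to x$ if visit $y$ immediately precedes visit $x$. Consider the actual start times and those of a *reference system*:

$$s_x=\max\Big\{a_x,\ \max_{y\to x}(s_y+\delta_y)\Big\},\qquad Y_x=\max\Big\{R_x,\ \max_{y\to x}(Y_y+\delta_y)\Big\}.$$

The release times $(R_x)$ may be random, but they are independent of the service times.

**Proposition 1.** *Let $\theta>0$, and suppose that $a_x=\theta^{-1}\log\mathbb E e^{\theta Y_x}$ is finite for every $x$. Under these appointments,*

$$\mathbb P(s_x-a_x>t)\le e^{-\theta t}\qquad\text{for all }x\text{ and }t\ge0.$$

One can therefore model the system without intermediate appointments and then publish the certainty equivalents of its start times. The bound already accounts for all the additional blocking that these appointments cause.

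### 4.2. Exponential Service Times

For exponential services, a suitable reference system gives explicit appointments, and memorylessness sharpens the bound.

**Theorem 1.** *Let the $\delta_k^n$ be independent exponentials with rates $\mu_n+\nu_k$, where $\mu_n>0$ and $\nu_k\ge0$. Choose $0<z<w<\min_n\mu_n$, put $\theta=w-z$, and set*

$$a_k^n=\frac1\theta\sum_{j=2}^k\log\frac{\nu_j+w}{\nu_j+z}+\frac1\theta\sum_{i=2}^n\log\frac{\mu_i-z}{\mu_i-w}.\tag{2}$$

*For all $N$, $K$, all visits and all $t\ge0$,*

$$\mathbb P(s_k^n-a_k^n>t)\le\Big(1-\frac{\theta}{\mu_n+\nu_k}\Big)e^{-\theta t},\qquad \mathbb P(c_k^n-a_k^n>t)\le e^{-\theta t}.\tag{3}$$

*Moreover, for each patient $k$ and each provider $n$,*

$$\mathbb E\sum_n(s_k^n-r_k^n)\le\frac1\theta+\sum_{n=2}^N\frac1{\mu_n-z}-\sum_{n=1}^N\frac1{\mu_n+\nu_k},\tag{4}$$

$$\mathbb E\sum_k(s_k^n-v_k^n)\le\frac1\theta+\sum_{k=2}^K\frac1{\nu_k+w}-\sum_{k=1}^K\frac1{\mu_n+\nu_k}.\tag{5}$$

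The bounds in (3) are exactly the waiting and sojourn tails of an M/M/1 queue with spare capacity $\theta$. When $\mu_n=1$ and $\nu_k=0$, formula (2) becomes $a_k^n=(k-1)\tau+(n-1)b$, with $\tau$ and $b$ as in (1).

Put $\lambda=1-1/N$, with $\lambda=1$ for $N=\infty$, and define

$$F_N(z,w)=C_R(\tau-1)+\lambda\Big[C_L(b-1)+(C_W-C_L)\frac z{1-z}+(C_I-C_R)\frac{1-w}w\Big]+(1-\lambda)C_W\frac{1-\theta}\theta.\tag{6}$$

**Corollary 1.** *With unit-mean exponential services, rule (1) satisfies $\Gamma(a)\le NK\,F_N(z,w)+NC_I/\theta$ for all finite $N$ and $K$.*

Let $F_N^*=\inf_{0<z<w<1}F_N(z,w)$. Choosing the parameters is a problem in two variables, whatever the size of the system.

## 5. Performance Guarantees

For unit-mean exponential services, define the optimal costs per visit

$$\gamma_N=\liminf_{K\to\infty}\frac{\mathrm{OPT}(N,K)}{NK},\qquad \gamma_\infty=\liminf_{\min(N,K)\to\infty}\frac{\mathrm{OPT}(N,K)}{NK}.\tag{7}$$

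These benchmarks allow all itineraries, including uneven spacing, blocks and breaks. Corollary 1 gives $\gamma_N\le F_N^*$ for $2\le N\le\infty$. Let $\rho=\max\{C_W/C_L,\ C_I/C_R\}$.

**Theorem 2.** *Suppose that service times are independent exponentials with mean one.*

1. *For all positive cost rates, $F_\infty^*\le2\gamma_\infty$.*
2. *If $C_L\le C_R$, then $F_N^*\le4\gamma_N$ for every finite $N\ge2$.*
3. *For each $\varepsilon>0$ there is a number $\rho_0$, depending only on $\varepsilon$, such that $\rho\ge\rho_0$ implies $F_N^*\le(1+\varepsilon)\gamma_N$. This holds for $N=\infty$ with no further condition, and for every finite $N\ge2$ if $C_W\le C_R$.*

The proof has two steps. We first bound the regular waiting and idling of any itinerary in terms of its total waiting and idling. We then show that rule (1) nearly meets these bounds with modestly more slack.

### 5.1. Lower Bounds for Arbitrary Itineraries

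Let $\alpha_n,\beta_n,I_n,W_n$ denote the expected idling, waiting, regular idling and regular waiting per patient at station $n$. The next lemma does not require exponential services.

**Lemma 2.** *Suppose that the services at station $n$ are identically distributed with mean $m_n$, and let $S_h^n$ be their partial sums. For any itinerary and $0\le\ell<K$, put $\kappa=K/(K-\ell)$. Then*

$$\kappa W_n\ge\mathbb E\max_{0\le h\le\ell}\big\{S_h^n-\kappa h(m_n+\alpha_n)\big\}.\tag{8}$$

*For $n\ge2$, with $t_n=\min\{m_{n-1}+\alpha_{n-1},\ m_n+\alpha_n\}$,*

$$\kappa(\ell+1)I_n\ge\mathbb E\max_{0\le h\le\ell}\big(S_{h+1}^{n-1}-m_{n-1}-\kappa\beta_n-\kappa ht_n\big)^+.\tag{9}$$

Inequality (9) says that a slow spell upstream must either be absorbed by slack or leave the next provider standing by.

For $\alpha>0$, let $\vartheta(\alpha)\in(0,1)$ solve $1-\vartheta=e^{-\vartheta(1+\alpha)}$. Define

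$$D(\alpha)=\frac{1-\vartheta(\alpha)}{\vartheta(\alpha)},\qquad \phi(\alpha,\beta)=\max_{0\le u\le1}\frac u2\,e^{-[\vartheta(\alpha)+u(1-\vartheta(\alpha))](1+\beta)},\qquad \psi(\alpha,\beta)=\frac{e^{-\vartheta(\alpha)(1+\beta)-1}}{2(1+\beta)}.$$

Here $D(\alpha)$ is the mean wait in a D/M/1 queue with spacing $1+\alpha$. All three functions are nonincreasing in each argument.

**Proposition 2.** *For unit-mean exponential services and $2\le N\le\infty$, there are numbers $\alpha\ge I$ and $\beta\ge W$, with $\alpha,\beta>0$, such that*

$$\gamma_N=C_R\alpha+C_L\beta+(C_I-C_R)I+(C_W-C_L)W,$$

$$W\ge D(\alpha),\qquad I\ge\lambda\,\phi(\alpha,\beta/\lambda).\tag{10}$$

*If $N=\infty$, then also $I\ge D(\beta)$, $W\ge\phi(\beta,\alpha)$ and $\alpha\beta\ge1$.*

### 5.2. Matching the Lower Bounds

**Lemma 3.** *Let $0<p\le q$ and $2\le N\le\infty$.*

1. *If $\vartheta(p)(1+q)\ge3/2$, then*
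$$F_N^*\le2C_Rp+2\lambda C_Lq+2\lambda(C_I-C_R)\phi(p,q)+(C_W-\lambda C_L)D(p).$$
2. *For each $\varepsilon>0$ there is $L\ge1$, depending only on $\varepsilon$, such that $pq\ge L$ implies*
$$F_N^*\le(1+\varepsilon)(C_Rp+\lambda C_Lq)+\lambda(C_I-C_R)\psi(p,q)+(C_W-C_L)D(p).$$

The lemma compares the four cost components separately. This is why the constants in Theorem 2 do not deteriorate with the discounts.

### 5.3. The Value of Itineraries

The stage-staggering itineraries of LWW have the form $a_k^n=\max\{a_k^1,a_1^n\}$. Let $\eta=(1-C_L/C_W)+(1-C_R/C_I)$ be the sum of the two relative discounts.

**Proposition 3.** *Suppose that services are unit-mean exponentials and $\min(N,K)\to\infty$.*

1. *The least cost per visit among stage-staggering itineraries tends to $2\sqrt{C_WC_I}$, whatever $C_L$ and $C_R$ are.*
2. *This cost equals $\gamma_\infty$ if and only if $\eta=0$. For fixed $C_W$ and $C_I$, rule (1) saves at least a fraction $\frac38\eta^2-O(\eta^3)$ of it as $\eta\to0$.*
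3. *If $C_W=C_I=1$ and $C_L=C_R=1/\rho$, then $F_\infty^*=O(\rho^{-1}\log\rho)$ as $\rho\to\infty$, while stage staggering costs $2$.*

Even a small discount pays. Opening a gap $\theta$ between $z$ and $w$ converts regular time into announced time at order $\theta$, but increases total waiting and idling only at order $\theta^2$.

## 6. Numerical Illustration

Table 1 evaluates (6) at $N=\infty$, using rates from LWW's experiments: $C_I=10$ and $C_W=1$. Stage staggering costs $2\sqrt{10}\approx6.32$ per visit. The parameters are round values and have not been optimized. Times are in units of the mean service time.

**Table 1. Rule (1) in the many-station limit**

| $C_L/C_W=C_R/C_I$ | $(z,w)$ | Spacing $\tau$ | Offset $b$ | $F_\infty(z,w)$ | Saving at least |
|---|---|---|---|---|---|
| 3/4 | (0.65, 0.85) | 1.34 | 4.24 | 5.89 | 6% |
| 1/2 | (0.55, 0.90) | 1.41 | 4.30 | 4.85 | 23% |
| 1/4 | (0.50, 0.95) | 1.43 | 5.12 | 3.24 | 48% |

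The practice described by LWW also shifts one schedule from station to station, but it shifts by the mean service time. The offsets here are four to five times as long.

## 7. Model Extension

We now allow arbitrary service distributions and unequal stations. Call $a$ a *template* if $a_k^n=(k-1)\tau+a_1^n$ for some spacing $\tau$.

**Theorem 3.** *Fix $N\ge2$. Suppose that all service times are independent, and identically distributed with finite mean at each station. If $C_L\le C_I$, then*

$$\inf_{\text{templates }a}\ \limsup_{K\to\infty}\frac{\Gamma(a)}K\ \le\ 18N\,\liminf_{K\to\infty}\frac{\mathrm{OPT}(N,K)}K.$$

The constant is conservative, but it depends on neither the distributions nor the discounts. In this setting, nonconvexity cannot make equal spacing arbitrarily bad at a fixed number of stations.

## 8. Concluding Remarks

For exponential services, certainty equivalents give explicit itineraries whose delays do not accumulate along the line. In balanced systems with long sessions, and under the conditions of Theorem 2, they are within a small constant of the nonconvex optimum and approach it when a discount is strong.

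The delay and cost bounds hold in finite systems, but the comparisons with the optimum are long-session results. They do not cover closing times, correlated services or multi-provider stations. We do not claim that the constants are tight. It remains open whether the factor $N$ in Theorem 3 can be removed.

## References

Balázs, M., E. Cator, T. Seppäläinen. 2006. Cube root fluctuations for the corner growth model associated to the exclusion process. *Electronic Journal of Probability* **11** 1094–1132.

Begen, M. A., M. Queyranne. 2011. Appointment scheduling with discrete random durations. *Mathematics of Operations Research* **36**(2) 240–257.

Ciucu, F., S. Mehri. 2023. Poly-exp bounds in tandem queues. arXiv:2304.10162.

Denton, B., D. Gupta. 2003. A sequential bounding approach for optimal appointment scheduling. *IIE Transactions* **35**(11) 1003–1016.

Emrah, E., C. Janjigian, T. Seppäläinen. 2020. Right-tail moderate deviations in the exponential last-passage percolation. arXiv:2004.04285.

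Glynn, P. W., W. Whitt. 1991. Departures from many queues in series. *Annals of Applied Probability* **1**(4) 546–572.

Hajek, B. 1983. The proof of a folk theorem on queuing delay with applications to routing in networks. *Journal of the ACM* **30**(4) 834–851.

Kingman, J. F. C. 1964. A martingale inequality in the theory of queues. *Proceedings of the Cambridge Philosophical Society* **60** 359–361.

Kuiper, A., M. Mandjes. 2015. Appointment scheduling in tandem-type service systems. *Omega* **57** 145–156.

Liebchen, C., S. Stiller. 2009. Delay resistant timetabling. *Public Transport* **1** 55–72.

Liu, N., G. Wan, S. Wang. 2024. Design of patient visit itineraries in tandem systems. *Manufacturing & Service Operations Management*. doi:10.1287/msom.2023.0134.

Mulder, J., W. van Jaarsveld, R. Dekker. 2019. Simultaneous optimization of speed and buffer times with an application to liner shipping. *Transportation Science* **53**(2) 365–382.

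Rains, E. M. 2000. A mean identity for longest increasing subsequence problems. arXiv:math/0004082.

Rost, H. 1981. Non-equilibrium behaviour of a many particle process: Density profile and local equilibria. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **58** 41–53.

Whitt, W. 1984. Minimizing delays in the GI/G/1 queue. *Operations Research* **32**(1) 41–51.

Zhou, S., Y. Ding, W. T. Huh, G. Wan. 2021. Constant job-allowance policies for appointment scheduling: Performance bounds and numerical analysis. *Production and Operations Management* **30**(7) 2211–2231.

## Appendix: Proofs of Analytical Results

**Proof of Lemma 1:** For $n<N$, we have $r_k^{n+1}+\min\{c_k^n,a_k^{n+1}\}=a_k^{n+1}+c_k^n$. Sum over $n$, and use $r_k^1=a_k^1$ and $s_k^n=c_k^n-\delta_k^n$. The second identity follows by transposition. □

**Proof of Proposition 1:** Fix $x$. List its strict ancestors as $y_1,y_2,\dots$, so that each visit appears before its own ancestors. Let $G(y)$ be the largest total service time on a path from $y$ to $x$, counting $y$ but not $x$. Then

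$$s_x=\max\Big\{a_x,\ \max_j\,[a_{y_j}+G(y_j)]\Big\},\qquad Y_x\ge Y_{y_j}+G(y_j).$$

Let $E_j$ be the event that $j$ is the first index with $a_{y_j}+G(y_j)>a_x+t$. These events partition $\{s_x-a_x>t\}$.

Both $E_j$ and $G(y_j)$ depend only on the services at $y_1,\dots,y_j$. None of these visits is a strict ancestor of $y_j$, so $Y_{y_j}$ is independent of those services. Hence

$$\mathbb Ee^{\theta Y_x}\ge\sum_j\mathbb Ee^{\theta Y_{y_j}}\ \mathbb E\big[e^{\theta G(y_j)};E_j\big].\tag{A.1}$$

The left side is $e^{\theta a_x}$. The right side is at least $e^{\theta(a_x+t)}\sum_j\mathbb P(E_j)$. □

**Proof of Theorem 1:** *Step 1: Rains's identity.* Let $X_0^0=0$. Give the boundary increments $X_k^0-X_{k-1}^0$ and $X_0^n-X_0^{n-1}$ exponential laws with rates $\nu_k+w$ and $\mu_n-z$. Take them independent of each other and of the services. Define

$$Y_k^n=\max\{X_{k-1}^n,X_k^{n-1}\},\qquad X_k^n=Y_k^n+\delta_k^n.$$

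This is a reference system in the sense of Section 4.1. We claim that

$$\mathbb Ee^{\theta X_k^n}=\prod_{j=1}^k\frac{\nu_j+w}{\nu_j+z}\ \prod_{i=1}^n\frac{\mu_i-z}{\mu_i-w}.\tag{A.2}$$

Tilting by $e^{\theta X_k^0}$ contributes the first product. It changes the rates $\nu_j+w$, for $j\le k$, to $\nu_j+z$.

If $U,V,\delta$ are independent exponentials with rates $p,q,p+q$, then $(\delta+(U-V)^+,\ \delta+(V-U)^+)$ has the law of $(U,V)$. Indeed, $\min\{U,V\}$ has the law of $\delta$ and is independent of $U-V$. This map is exactly how the increments of $X$ pass through one visit. Applying it one visit at a time shows that, under the tilted law, the increments $X_k^i-X_k^{i-1}$ are independent exponentials with rates $\mu_i-z$. Their moment generating functions give the second product.

*Step 2: delays.* For $x=(k,n)$, write $\mu_x=\mu_n+\nu_k$. Since $Y_x$ is independent of $\delta_x$, equations (2) and (A.2) give

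$$\mathbb Ee^{\theta Y_x}=C\,e^{\theta a_x}(1-\theta/\mu_x),$$

where $C$ does not depend on $x$.

Use the notation of the preceding proof, with $G(x)=0$. We have $G(y_j)=\delta_{y_j}+G(y')$ for a best successor $y'$ of $y_j$. If none of $E_1,\dots,E_{j-1}$ occurs, monotonicity of $a$ gives

$$a_{y_j}+G(y')\le a_{y'}+G(y')\le a_x+t.$$

Conditionally on $E_j$, the excess of $a_{y_j}+G(y_j)$ over $a_x+t$ is therefore exponential with rate $\mu_{y_j}$. Thus

$$\mathbb E\big[e^{\theta G(y_j)};E_j\big]=\frac{\mathbb P(E_j)\,e^{\theta(a_x+t-a_{y_j})}}{1-\theta/\mu_{y_j}}.$$

Inequality (A.1) holds for any appointments. Substituting into it proves the first bound in (3).

A variable with tail $(1-\theta/\mu_x)e^{-\theta t}$, plus an independent exponential with rate $\mu_x$, is exponential with rate $\theta$. This proves the second bound.

*Step 3: regular waiting and idling.* By (3), $\mathbb E\min\{c_x-a_x,g\}\le(1-e^{-\theta g})/\theta$ for $0\le g\le\infty$. For the gap $g=a_k^n-a_k^{n-1}$, this bound equals $1/(\mu_n-z)$. For $g=a_k^n-a_{k-1}^n$, it equals $1/(\nu_k+w)$. Lemma 1 now gives (4) and (5). □

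**Proof of Corollary 1:** A patient's total waiting is $c_k^N-a_k^1-\sum_n\delta_k^n$. By (3), its mean is at most $(N-1)(b-1)+(1/\theta-1)$. By (4), her mean regular waiting is at most $(N-1)z/(1-z)+(1/\theta-1)$.

The corresponding bounds for a provider are $(K-1)(\tau-1)+(1/\theta-1)$ and $(K-1)(1-w)/w+(1/\theta-1)$. Provider 1 has no regular idling. Weight these four quantities by $C_L$, $C_W-C_L$, $C_R$ and $C_I-C_R$, and sum. □

**Proof of Lemma 2:** For $k>\ell$ and $0\le h\le\ell$,

$$s_k^n-r_k^n\ge\delta_{k-h}^n+\dots+\delta_{k-1}^n-(r_k^n-r_{k-h}^n).$$

The ready times at station $n$ are independent of its services. After maximizing over $h$, Jensen's inequality lets us replace the ready times by their means and then average over $k$. Since $r_k^n$ is nondecreasing in $k$,

$$\sum_{k>\ell}\mathbb E(r_k^n-r_{k-h}^n)\le h\,\mathbb E(s_K^n-a_1^n)\le hK(m_n+\alpha_n).$$

This proves (8).

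For (9), fix $j\le K-\ell$. Define $\hat s_j=v_j^n$ and $\hat s_{k+1}=\max\{a_{k+1}^n,\ \hat s_k+\delta_k^n\}$. These would be the start times if patients $j,j+1,\dots$ were never late. Induction gives

$$0\le s_k^n-\hat s_k\le\sum_{i=j}^k(s_i^n-v_i^n).$$

Also $s_{j+h}^n\ge s_j^{n-1}+\sum_{i=j}^{j+h}\delta_i^{n-1}$. Therefore

$$\sum_{i=j}^{j+\ell}(s_i^n-v_i^n)\ge\max_{0\le h\le\ell}\Big(\sum_{i=j}^{j+h}\delta_i^{n-1}-(\hat s_{j+h}-s_j^{n-1})\Big)^+.$$

The variables $\hat s_k$ and $s_j^{n-1}$ are jointly independent of $(\delta_i^{n-1})_{i\ge j}$. By Jensen's inequality and $\hat s_k\le s_k^n$, we may replace $\hat s_{j+h}-s_j^{n-1}$ in expectation by $\mathbb E(s_{j+h}^n-s_j^{n-1})$.

The last difference is the sum of one service at station $n-1$, one wait at station $n$, and $h$ services and idle periods. These $h$ pairs may be taken all at station $n-1$ or all at station $n$. Its mean, averaged over $j$, is therefore at most $m_{n-1}+\kappa\beta_n+\kappa ht_n$. Averaging over $j$ and applying Jensen's inequality again proves (9). □

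**Elementary estimates.** If $\theta=\vartheta(\alpha)$, then $\alpha=\theta/2+\theta^2/3+\theta^3/4+\cdots$. We will use

$$\frac\theta2\le\alpha\le\frac1{2D(\alpha)},\qquad(1-\theta)(1+\alpha)\le1-\frac\theta2,\qquad\alpha+D(\alpha)\ge1.\tag{A.3}$$

The first two estimates follow from the series. The last is equivalent to $1-\log(1-\theta)-3\theta\ge0$, and this function has minimum $\log3-1>0$.

**Proof of Proposition 2:** Take itineraries along which the cost per visit tends to $\gamma_N$. The four components, averaged over all visits, are bounded because the cost rates are positive. Pass to a subsequence on which they converge to $\alpha,\beta,I,W$. The cost identity and the inequalities $I\le\alpha$ and $W\le\beta$ follow.

*Regular waiting.* Average (8) over the stations, apply Jensen's inequality, and pass to the limit. Letting $\ell\to\infty$ gives $W\ge\mathbb E\sup_h\{S_h-h(1+\alpha)\}$. The right side is infinite if $\alpha=0$, and otherwise is the classical D/M/1 mean wait $D(\alpha)$. Hence $\alpha>0$ and $\beta\ge W\ge D(\alpha)>0$.

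*Regular idling.* We have $t_n\le1+[(N-n+1)\alpha_{n-1}+(n-1)\alpha_n]/N$. So the average of $t_2,\dots,t_N$ is at most $1+\sum_n\alpha_n/N$. Put $T=1+\alpha$ and $B=1+\beta/\lambda$. Averaging (9) and passing to the limit gives

$$(\ell+1)\frac I\lambda\ge\mathbb EM_\ell,\qquad M_\ell=\max_{0\le h\le\ell}(S_{h+1}-B-hT)^+.\tag{A.4}$$

Let $\theta=\vartheta(\alpha)$. For $u\in(0,1)$, set $\theta'=\theta+u(1-\theta)$ and $\pi=(1-\theta')e^{\theta'T}$. By (A.3),

$$\pi=(1-u)e^{u(1-\theta)T}\le(1-u)e^{u(1-\theta/2)}\le1-\frac{u\theta'}2.\tag{A.5}$$

In the last inequality, the left side is convex in $\theta$ and the right side is linear. It suffices to check $\theta=0$ and $\theta=1$. These cases are the elementary bounds $(1-u)e^u\le1-u^2/2$ and $(1-u)e^{u/2}\le1-u/2$.

For $t\ge0$, let $H$ be the first $h$ with $S_{h+1}-hT>B+t$. The likelihood ratio $(1-\theta')^{h+1}e^{\theta'S_{h+1}}$ changes the mean service time to $1/(1-\theta')$, which exceeds $T$ by (A.3). So $H$ is finite almost surely under the new law. Under the original law, the overshoot is a unit exponential. It follows that

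$$1=\mathbb E\big[(1-\theta')^{H+1}e^{\theta'S_{H+1}};H<\infty\big]=e^{\theta'(B+t)}\,\mathbb E\pi^H,$$

where $\pi^\infty=0$.

Multiply (A.4) by $(1-\pi)\pi^\ell$ and sum over $\ell\ge0$. Since $\{M_\ell>t\}=\{H\le\ell\}$,

$$\frac I{\lambda(1-\pi)}\ge\int_0^\infty e^{-\theta'(B+t)}\,dt=\frac{e^{-\theta'B}}{\theta'}.$$

By (A.5), $I\ge\lambda(u/2)e^{-\theta'B}$. Taking the supremum over $u$ proves (10). When $N=\infty$, transposition gives the two further bounds on $I$ and $W$.

*The product bound.* Let $N=\infty$, and fix integers $i,j\ge1$. Let $G_{ij}$ be the largest total service time on a monotone path from $(k,n)$ to $(k+i,n+j)$, counting both ends. Then $c_{k+i}^{n+j}-s_k^n\ge G_{ij}$.

Decompose the left side along the path through $(k+i,n)$. The $i$ idle periods and $j$ waits on this path sum to at least

$$\Delta_{ij}=G_{ij}-(\text{total service time on this path})\ge0.\tag{A.6}$$

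The law of $\Delta_{ij}$ depends on neither the position nor the itinerary. Averaging over positions gives $i\alpha+j\beta\ge\mathbb EG_{ij}-(i+j+1)$.

Rost's theorem states that $G_{ti,tj}/t\to(\sqrt i+\sqrt j)^2$ almost surely. By Fatou's lemma, $i\alpha+j\beta\ge2\sqrt{ij}$. Letting $i/j\to\beta/\alpha$ gives $\alpha\beta\ge1$. □

**Proof of Lemma 3:** Put $\theta=\vartheta(p)$ and $x=\theta(1+q)$. For $\sigma\in(0,1]$, define

$$z'=\frac\theta{e^{\theta(1+(1+\sigma)p)}-1},\qquad y=\frac\theta{e^{\theta(1+(1+\sigma)q)}-1}=\frac\theta{e^{(1+\sigma)x-\sigma\theta}-1}.$$

Then $y\le z'$. Choose $w=1-y$ and $z=w-\theta$, and write $g=e^{\sigma\theta p}-1$. Suppose that

$$y\le1-\theta-z'=\frac{(1-\theta)g}{g+\theta}.\tag{A.7}$$

Then $z\ge z'>0$. Rule (1) has $\tau-1\le(1+\sigma)p$ and $b-1=(1+\sigma)q$. Also $z/(1-z)\le D(p)$, because $z\le1-\theta$. Hence

$$F_N^*\le(1+\sigma)(C_Rp+\lambda C_Lq)+\lambda(C_I-C_R)\frac y{1-y}+(C_W-\lambda C_L)D(p).\tag{A.8}$$

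*Part 1.* Take $\sigma=1$, and recall that $x\ge3/2$. We have

$$g=\frac{e^{-\theta}-1+\theta}{1-\theta}\ge\frac{\theta^2}{3(1-\theta)}.$$

If $\theta\ge3/4$, then $g\ge\theta$. So $y\le z'\le(1-\theta)/2$, and (A.7) holds. If $\theta\le3/4$, the right side of (A.7) is at least $\theta(1-\theta)/(3-2\theta)\ge\theta/6$. Since $y\le\theta/(e^{9/4}-1)<\theta/6$, it holds again.

It remains to show that

$$\frac y{1-y}=\frac\theta{e^{2x-\theta}-1-\theta}\le2\phi(p,q).$$

For $\theta\le1/4$, take $u=1/(1+q)$ in the definition of $\phi$. It then suffices that

$$e^{2x}(1-xe^{1-x})\ge(1+\theta)e^\theta.$$

The left side increases in $x\ge3/2$ and exceeds $1.8$ at $x=3/2$. The right side is below $1.7$.

For $\theta\ge1/4$, take $u=\theta$. It then suffices that

$$e^{2x}(1-e^{-\theta(x-1)})\ge(1+\theta)e^\theta.$$

The left side increases in $x$, so set $x=3/2$. It is concave in $\theta$, and the right side is convex. The inequality holds at $\theta=1/4$, where the sides are about $2.36$ and $1.61$. It also holds at $\theta=1$, where they are about $7.90$ and $5.44$.

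*Part 2.* Take $\sigma=\min\{\varepsilon/2,1\}$. By (A.3), $\theta\ge2p/(1+2p)$. Since $q\ge p$ and $pq\ge L\ge1$, we get $x\ge\frac23\sqrt L$.

For $x\ge2$, we have $y\le6\theta e^{-(1+\sigma)x}$. Also $e^{-x}\le1-\theta$, since $q\ge p$. Thus $y\le6\theta(1-\theta)e^{-\sigma x}$. On the other hand, $g\ge\sigma\theta^2/2$, so the right side of (A.7) is at least $\sigma\theta(1-\theta)/3$. Hence (A.7) holds for large $L$.

Now $y\le z'$ and (A.7) give $y\le1/2$. For large $L$, therefore,

$$\frac y{1-y}\le12\theta e^{-(1+\sigma)x}\le\frac\theta{2x}e^{-x-1}=\psi(p,q).$$

Finally, $(1-\lambda)D(p)\le1/(4p)\le\lambda q/L$. Taking also $L\ge2/\varepsilon$, the claim follows from (A.8). □

**Proof of Theorem 2:** Take $\alpha,\beta,I,W$ from Proposition 2, and put $\theta=\vartheta(\alpha)$.

*Part 1.* Transposition replaces $(z,w)$ by $(1-w,1-z)$ and preserves $F_\infty^*$. So we may assume $\alpha\le\beta$. Then $\beta\ge\max\{1,1/\alpha\}$.

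We claim that $\theta(1+\beta)\ge3/2$. This is clear if $\theta\ge3/4$. Otherwise, use the expansion

$$\frac{\alpha(3-2\theta)}\theta=\frac32+\sum_{j\ge2}\frac{j-1}{(j+1)(j+2)}\,\theta^j.$$

It increases in $\theta$ and is below $1.7$ at $\theta=3/4$. Hence $\beta\ge1/\alpha\ge3/(2\theta)-1$, as claimed. Lemma 3(1) with $(p,q)=(\alpha,\beta)$, together with (10), gives $F_\infty^*\le2\gamma_\infty$.

*Part 2.* Apply Lemma 3(1) with

$$p=\alpha,\qquad q=\max\Big\{\frac\beta\lambda,\ \alpha,\ \frac32D(\alpha)+\frac12\Big\}.$$

The third entry ensures $\theta(1+q)\ge3/2$. By (A.3), that entry is at most $2D(\alpha)+\alpha/2$. Since $D(\alpha)\le\beta$, in all three cases

$$2\lambda q+(1-\lambda)D(\alpha)\le4\beta+2\alpha.$$

Also $\lambda\phi(p,q)\le I$. Therefore, using $C_L\le C_R$,

$$F_N^*\le2C_R\alpha+C_L(4\beta+2\alpha)+2(C_I-C_R)I+(C_W-C_L)W\le4\gamma_N.$$

*Part 3.* Fix $\varepsilon$, and take $L\ge1/\varepsilon$ as in Lemma 3(2). Below, $c$ denotes constants that depend only on $L$. Note that $\gamma_N\ge\max\{C_R\alpha,\ C_II,\ C_WW\}$.

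Put $\beta'=\beta/\lambda$ and $m=\min\{\alpha,\beta'\}$. Then

$$I\ge\lambda\psi(m,\beta').\tag{A.9}$$

If $m=\alpha$, take $u=1/(1+\beta')$ in (10). If $m=\beta'$, take $u=1$ and use $(1-\vartheta(\beta'))(1+\beta')\le1$.

Suppose that $m\le p\le q$, $q\ge\beta'$ and $pq\ge L$. Lemma 3(2) and (A.9) give $F_N^*\le(1+\varepsilon)(\gamma_N+\mathcal E)$, where

$$\mathcal E=C_R(p-\alpha)^++C_L(q-\beta')+C_W\big(D(p)-D(\alpha)\big)^+.$$

Moreover, if $m\beta'<L$, then $\vartheta(m)(1+\beta')\le1+2L$. In that case (A.9) gives

$$\frac1{1+\beta'}\le cI.\tag{A.10}$$

First let $N$ be finite and $C_W\le C_R$. There are three cases.

(a) Suppose that $m\beta'\ge L$. Take $(p,q)=(m,\beta')$. If $m=\alpha$, then $\mathcal E=0$. Otherwise $m^2\ge L$, and $\mathcal E\le C_W/(2m)\le C_R\alpha/L\le\varepsilon\gamma_N$.

(b) Suppose that $m\beta'<L$ and $\rho=C_W/C_L$. Take $p=\alpha$ and $q=\max\{\beta',\alpha,L/\alpha\}$. By (A.3), $1/\alpha\le2/\theta\le4D(\alpha)+2\alpha$. Hence $\mathcal E\le C_L(\alpha+L/\alpha)\le c\gamma_N/\rho$.

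(c) Suppose that $m\beta'<L$ and $\rho=C_I/C_R$. Take $q=\max\{\beta',\sqrt L\}$ and $p=L/q$, so that $m\le p\le q$. If $\beta'\ge\sqrt L$, then $m=\alpha$ and $\mathcal E\le C_Rp$. Otherwise $p=q=\sqrt L$ and $\mathcal E\le3C_Rp$. By (A.10), $p\le2L/(1+\beta')\le cI$. Hence $\mathcal E\le c\gamma_N/\rho$.

Now let $N=\infty$, and assume $\alpha\le\beta$ by transposition. If $\alpha\beta\ge L$, take $(p,q)=(\alpha,\beta)$, which gives $\mathcal E=0$.

Otherwise $\alpha<\sqrt L$, and $\beta\ge1$. We have $\alpha D(\alpha)\ge(1-\theta)/2\ge e^{-1-\sqrt L}/2$, so $L/\alpha\le cW$. By (A.10), $L/\beta\le cI$.

If $\rho=C_W/C_L$, raise $\beta$ to $L/\alpha$. If $\rho=C_I/C_R$, raise $\alpha$ to $L/\beta$. Either change adds at most $c\gamma_\infty/\rho$ to the cost expression in Proposition 2, and it preserves all the inequalities there. The new pair has product $L$. Lemma 3(2), transposed if necessary, gives $F_\infty^*\le(1+\varepsilon)(1+c/\rho)\gamma_\infty$.

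In every case, $F_N^*\le(1+\varepsilon)(1+\varepsilon+c/\rho)\gamma_N$. Since $\varepsilon$ was arbitrary, the claim follows. □

**Proof of Proposition 3:** *Lower bound.* Consider stage-staggering itineraries with bounded cost per visit. Pass to a subsequence on which the mean regular idling and waiting per visit converge to $I$ and $W$.

If visit $(k,n)$ has positive leisure waiting, then $a_k^n>c_k^{n-1}\ge a_k^1$. Thus $r_k^n=a_1^n$, and the regular waiting at this visit is at least $\delta_1^n+\dots+\delta_{k-1}^n$. The event of positive leisure waiting is independent of these services. For $k\ge2$, its probability is therefore at most $\mathbb E(s_k^n-r_k^n)/(k-1)$.

The average of this probability over visits is at most $k_0/K+O(1/k_0)$ for any $k_0$, so it tends to zero. By transposition, the same holds for positive recoverable idling.

Place the path in (A.6) at a uniformly random position. With probability tending to one, all its idling and waiting are regular. Since $\Delta_{ij}$ has a fixed integrable law, $iI+jW\ge\mathbb E\Delta_{ij}$. As before, this gives $iI+jW\ge2\sqrt{ij}$. Letting $i/j\to C_I/C_W$ yields $C_II+C_WW\ge2\sqrt{C_WC_I}$.

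*Upper bound.* Write $C_I=Q\zeta^2$ and $C_W=Q(1-\zeta)^2$, with $0<\zeta<1$. Use rule (1) with $z=\zeta-\theta/2$ and $w=\zeta+\theta/2$. Taylor expansion gives

$$C_I(\tau-1)+C_W(b-1)=2\sqrt{C_WC_I}+\frac{Q\theta^2}{12\zeta(1-\zeta)}+O(\theta^4).\tag{A.11}$$

Lower every appointment to $\max\{a_k^1,a_1^n\}$. This leaves the entry and starting times unchanged and increases no completion time. So it increases neither total waiting nor total idling. The resulting stage-staggering itinerary has limiting cost at most (A.11). Letting $\theta\to0$ proves part 1.

*Savings.* If $\eta=0$, Proposition 2 gives $\gamma_\infty=C_I\alpha+C_W\beta\ge2\sqrt{C_WC_I}$. In general, $F_\infty(z,w)$ equals (A.11) minus

$$(C_I-C_R)\Big(\tau-\frac1w\Big)+(C_W-C_L)\Big(b-\frac1{1-z}\Big)=\frac{Q\eta\theta}2+O(\eta\theta^2).$$

For $\eta>0$ and small $\theta$, it is strictly below $2\sqrt{C_WC_I}=2Q\zeta(1-\zeta)$. The choice $\theta=3\zeta(1-\zeta)\eta$ gives the saving in part 2. For part 3, take $z=1-w=1/\rho$ in (6). □

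**Proof of Theorem 3:** Assume that the limit inferior, denoted $\Gamma^*$, is finite. Take itineraries that attain it in the limit, along which all of $\alpha_n,\beta_n,I_n,W_n$ converge. Keep these symbols for the limits, and let $A,B,J,V$ be their respective sums over stations. Then $J\le A$, $V\le B$, and

$$\Gamma^*=C_RA+C_LB+(C_I-C_R)J+(C_W-C_L)V.$$

We use $A$ and $B$ only as upper bounds. So we may assume that they are positive, by increasing them by an arbitrarily small amount.

Let a tilde denote centering. Lemma 2 gives, for $\ell\ge1$,

$$W_i\ge\mathbb E\sup_{h\ge0}(\tilde S_h^i-h\alpha_i),\qquad \ell I_{i+1}\ge\mathbb E\max_{1\le h\le\ell}\big(\tilde S_h^i-\beta_{i+1}-(h-1)\alpha_i\big)^+.\tag{A.12}$$

The second bound applies for $i<N$.

A patient's start times at two stations differ by at most her total waiting and service. Comparing patients $k$ and $k+h$ at stations $i$ and $n$, and averaging over $k$, gives

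$$hm_i\le h(m_n+\alpha_n)+2B+2\sum_jm_j.$$

Letting $h\to\infty$ shows that $m_i-m_n\le A$.

*The template.* Use spacing $\tau=\max_im_i+7A$, and offset $m_i+14B$ from station $i$ to station $i+1$. Then $7A\le\tau-m_i\le8A$.

Unrolling the recursion expresses $c_{k-1}^n-a_k^n$ and $c_k^{n-1}-a_k^n$ as maxima over paths into $(k,n)$. Each visit before $(k,n)$ contributes its centered service time, less a charge. The charge is at least $7A$ for a step to the next patient, and $14B$ for a step to the next station.

*A maximal inequality.* By (A.12), $\mathbb E(\tilde S_h^i)^-=\mathbb E(\tilde S_h^i)^+\le W_i+h\alpha_i$. Markov's inequality gives

$$\mathbb P\big(\tilde S_h^i\ge-2W_i-2h\alpha_i\big)\ge\tfrac12.\tag{A.13}$$

We apply this as follows. Suppose that, within a finite sequence, the sum over some interval $[p,q]$ exceeds a threshold depending on $q$. Take the largest such $p$. The event that this index equals $p$ is independent of $\tilde S_{p-1}^i$, so (A.13) applies conditionally with $h=p-1$.

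*Regular waiting.* Fix $k\ge2$, and set

$$Z^i=\max_{1\le p\le q<k}\Big(\sum_{j=p}^q\tilde\delta_{k-j}^i-3q\alpha_i\Big)^+.$$

The maximal inequality gives, for $t\ge0$,

$$\mathbb P(Z^i>t+2W_i)\le2\,\mathbb P\Big(\sup_q(\tilde S_q^i-q\alpha_i)>t\Big).$$

Hence $\mathbb EZ^i\le4W_i$.

A path that enters $(k,n)$ from $(k-1,n)$ and has $h$ patient steps has value at most $\sum_i(Z^i+3h\alpha_i)-7Ah\le\sum_iZ^i$. Since $s_k^n-r_k^n\le(c_{k-1}^n-a_k^n)^+$, the mean regular waiting is at most $4NV$ per patient.

*Leisure waiting and total idling.* Leisure waiting after station $i$ is at most $14B+(\tilde\delta_k^i)^-$. By (A.12) with $\ell=1$, we have $\mathbb E(\tilde\delta_k^i)^-\le\beta_{i+1}+I_{i+1}$. So the mean leisure waiting is at most $14NB+J$ per patient.

In particular, mean delays are bounded uniformly in $k$. Each provider's expected total idling is therefore at most $8AK+O(1)$.

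*Regular idling.* Fix $n\ge2$. Let $\ell=\lceil B/A\rceil$, so that $(\ell-1)A\le B\le\ell A$. Divide the patients into blocks of length $\ell$, padding the last block if necessary.

In a block, let $R^i$ be the largest sum of centered services over an interval of patients at station $i$. Since $W_i+(\ell-1)\alpha_i\le2B$, the maximal inequality gives

$$\mathbb P(R^i>t+6B)\le2\,\mathbb P\Big(\max_{1\le h\le\ell}\tilde S_h^i>t+2B\Big).$$

Also $\beta_{i+1}+(\ell-1)\alpha_i\le2B$. So (A.12) yields $\mathbb E(R^i-6B)^+\le2\ell I_{i+1}$.

For the first patient $k$ of each block, put $\xi_k=\sum_{i<n}(R^i-6B)^+$. Put $\xi_k=0$ otherwise. Then $\mathbb E\sum_k\xi_k\le2JK+O(1)$. Define

$$y_0=0,\qquad y_k=(y_{k-1}-A)^++\xi_k.$$

We claim that $c_k^{n-1}-a_k^n\le y_k$. Consider a path entering $(k,n)$ from $(k,n-1)$. Suppose that it has $f\ge1$ station steps and $h$ patient steps, and crosses $d$ block boundaries. Before its final visit, it meets $f+d$ block–station pairs. Also $h\ge d\ell-(\ell-1)$, so $Ah\ge(d-1)B$.

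Let $\Xi$ be the sum of $\xi$ over the blocks that the path meets. Its value is at most

$$\Xi+6B(f+d)-14Bf-7Ah\le\Xi-Ah-B\le\Xi-A(h+\ell-1)\le y_k.$$

This proves the claim.

Let $\hat s_k$ be the start times at station $n$ if every patient were ready at her appointment. Let $\hat\iota_k=\hat s_k-\hat s_{k-1}-\delta_{k-1}^n$ be the corresponding idle periods, and put $e_k=s_k^n-\hat s_k$. Then

$$e_k\ge(s_k^n-v_k^n)+(e_{k-1}-\hat\iota_k)^+,\tag{A.14}$$

where the last term is absent for $k=1$.

Split the patients into runs, starting a new run whenever $y_{k-1}\le A$. Within a run, $y_k$ is at most the run's total $\xi$. Suppose that $k$ is the last patient of the run at whom regular idling occurs. Then $s_k^n=c_k^{n-1}$, so $e_k\le y_k$. Iterate (A.14) from the start of the run to $k$, and sum over runs. This gives

$$\sum_k(s_k^n-v_k^n)\le\sum_k\xi_k+\sum_{k\ge2}\hat\iota_k\,\mathbf 1\{y_{k-1}>A\}.$$

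Each nonzero indicator corresponds to the removal of $A$ from $y$. So there are at most $\sum_k\xi_k/A$ of them. They depend only on stations before $n$, and are therefore independent of the $\hat\iota_k$.

Furthermore, $\mathbb E\hat\iota_k=\tau-m_n+d_k-d_{k-1}$, where $d_k=\mathbb E(\hat s_k-a_k^n)$. The sequence $d_k$ is the mean wait in a D/G/1 queue started empty. It is nondecreasing, and it is at most $W_n$ by (A.12). Hence

$$\mathbb E\sum_k(s_k^n-v_k^n)\le9\,\mathbb E\sum_k\xi_k+O(1)\le18JK+O(1).$$

*Total cost.* The limiting cost per patient is at most

$$8NC_RA+18(N-1)(C_I-C_R)J+4NC_WV+C_L(14NB+J).$$

We have $C_WV\le C_LB+(C_W-C_L)V$. Since $C_L\le C_I$, we also have $C_LJ\le C_RA+(C_I-C_R)J$. The total is therefore at most $18N\Gamma^*$. □
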